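# Time Averaged Consensus for Arbitrary Finite Level Quantum Plants: Sharp Thermal Error Bounds and Nearly Fastest Positive Energy Observer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of quantum harmonic oscillators which have a positive definite energy matrix and are coupled directly to a finite level plant. Petersen showed that such a network can reach a time averaged consensus on one variable of a qubit with zero Hamiltonian. We obtain consensus for every finite level plant, every plant Hamiltonian and any finite set of plant variables, commuting or not.

For a network initially in thermal equilibrium at positive temperature, we determine the largest error after time $T$ up to constant factors. These factors depend on the plant, the temperature, and bounds on the energy matrix and the coupling, but not on the graph. In the same setting, with the plant attached to one node, we determine the shortest time to reach a small prescribed error on every connected graph, up to a logarithmic factor. On complete binary trees and on grids of dimension at least five with $N$ nodes, this time has order $N^{1/4}$, whereas every network of Petersen's form needs order at least $N^{1/2}$.

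## I. Introduction

A coherent quantum observer is a quantum system which estimates variables of a quantum plant without measurement; e.g., see [1]. Observers coupled to the plant through a Hamiltonian alone were introduced in [2] for linear plants and in [3] for a qubit, with convergence understood in a time averaged sense. Chains of such observers were treated in [4], [5]. Other developments concern special linear plants with nonzero Hamiltonian [6], [7], measured observers [8], and discounted mean square design for linear plants [9].

The closest work is [10]. Its main theorem gives, on any connected graph, an oscillator network whose outputs converge in time average to one variable of a qubit. The qubit Hamiltonian must be zero, and the proof uses the resulting constancy of the estimated variable. The error bound in that proof depends on the conditioning of the whole energy matrix, and the speed of the construction is not compared with that of other networks.

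We improve this theorem in three ways.

1. Consensus holds for all finite level plants and for noncommuting variables. For a thermal initial state of the network, we give matching upper and lower error bounds with constants independent of the graph (Theorem 1).
2. For a family of networks containing those of [10], we find the consensus time up to a constant factor. With $N$ elements and a bounded number of links to the plant, the networks of [10] need time of order at least $\sqrt N$ (Theorem 2).
3. Suppose the plant has one neighbour. Let $r$ be the largest distance from the plant, and let $n(\ell)$ be the largest number of elements at mutual distance at least $\ell$. Every network in the positive energy class defined below needs time of order at least $\max_{\ell\le r}\ell\,n(\ell)^{1/4}$, and we construct one which needs order at most $\sum_{\ell\le r}n(\ell)^{1/4}$ (Theorem 3).

The statements about consensus time assume a thermal initial state at a fixed positive temperature, fixed bounds on the energy matrix and the coupling, and a sufficiently small error tolerance.

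Several tools come from elsewhere. We use the entropy balance between a system and a reservoir, as in [11], and a resolvent decomposition in the style of [12]. Our network index is a grounded, weighted relative of the biharmonic distance, which governs noisy classical second order consensus [13], [14]. The construction combines Dudley's chaining [15] with the use of subtree dependent weights on a spanning tree, as in [16]. The lower bound uses Chebyshev polynomials and finite propagation [17], together with IMS localization [18].

## II. Quantum Systems

**Quantum Plant.** The plant has Hilbert space $\mathbb C^d$ and an arbitrary Hamiltonian $\mathcal H_p$. The difference between the largest and smallest eigenvalues of $\mathcal H_p$ is denoted by $\Delta$. The variables to be estimated are self-adjoint operators $z_{p1},\dots,z_{pm}$, collected in a vector $z_p$ and scaled so that $\|z_{pk}\|\le1$. They need not commute with each other or with $\mathcal H_p$. The setting of [10] is $d=2$, $m=1$, $\mathcal H_p=0$.

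**Quantum Observer Network.** Let $\mathcal G$ be a connected graph on the nodes $0,1,\dots,N$. Node $0$ is the plant, and every other node is an observer element made of finitely many oscillators. Their positions and momenta form a vector $x_o$, which commutes with the plant variables and satisfies
$$[x_o,x_o^\top]=2i\Theta,\qquad \Theta=\operatorname{diag}(J,\dots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
The total Hamiltonian is
$$\mathcal H_a=\mathcal H_p+\mathcal H_c+\mathcal H_o,\qquad \mathcal H_c=\sum_{k=1}^m z_{pk}\,b_k^\top x_o,\qquad \mathcal H_o=\tfrac12x_o^\top Rx_o .$$
Here $R>0$ is real and symmetric, and its blocks between distinct nonadjacent elements vanish. The real vectors $b_k$ are supported on the neighbours of node $0$. Element $j$ estimates $z_{pk}$ by $z_{ojk}=c_{jk}^\top x_o$, where the real vector $c_{jk}$ is supported on element $j$.

For an initial state $\rho$, write $\|X\|_\rho=(\operatorname{Tr}\rho X^\dagger X)^{1/2}$, and let $\langle\cdot\rangle_t$ denote expectation at time $t$. The state has *finite energy* if $\langle\mathcal H_o\rangle_0<\infty$. A *thermal initial state* is one of the form $\rho_p\otimes\rho_\theta$, where $\rho_p$ is any plant state, $\theta>0$, and $\rho_\theta\propto e^{-\mathcal H_o/\theta}$.

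The operator $\mathcal H_p+\mathcal H_c$ is infinitesimally bounded relative to $\mathcal H_o$. By the Kato–Rellich theorem, $\mathcal H_a$ is self-adjoint and bounded below, with the same domain and form domain as $\mathcal H_o$. In particular, finite energy is preserved. Computing the commutator on Schwartz vectors gives
$$\dot x_o(t)=2\Theta\Big(Rx_o(t)+\sum_kb_kz_{pk}(t)\Big).\tag{1}$$
By continuity, the integrated form of (1) holds on the form domain, which is the sense in which we use it.

**Definition 1.** Given $\bar\omega,\kappa>0$, a network is *admissible* if, for all $j,k,l$,
$$0<R\le\bar\omega I,\qquad b_k^\top R^{-1}b_k\le\kappa,\qquad c_{jk}^\top R^{-1}b_l=-\delta_{kl}.\tag{2}$$

The last condition is the static gain condition of [2], [3]. The two bounds limit the frequencies and the coupling energy. Every network with $R>0$ satisfies them for some $\bar\omega$ and $\kappa$.

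**Definition 2.** The time averaged errors are
$$\mathcal E_{jk}(T)=\Big\|\frac1T\int_0^T\big(z_{ojk}(t)-z_{pk}(t)\big)\,dt\Big\|_\rho .$$
The network achieves *time averaged consensus* if they all tend to zero for every finite energy $\rho$. For a given $\rho$, the *consensus time* is
$$T_\epsilon=\inf\{T>0:\ \mathcal E_{jk}(t)\le\epsilon\text{ for all }t\ge T\text{ and all }j,k\}.$$

As in [10], $z_p(t)$ evolves under $\mathcal H_a$, so it includes the back-action of the observer.

## III. Convergence of a Direct Coupled Observer Network

Consider an admissible network, fix $j$ and $k$, and omit these indices where possible. Put
$$y=R^{1/2}x_o,\quad K=2R^{1/2}\Theta R^{1/2},\quad \Gamma=R^{-1/2}[b_1\ \cdots\ b_m],\quad f=R^{-1/2}c_{jk}.$$
Then $\mathcal H_o=\frac12y^\top y$ and $[y,y^\top]=iK$. The matrix $K$ is skew-symmetric and invertible, with $\|K\|\le2\bar\omega$. By (1) and (2), the error $\tilde z=z_{ojk}-z_{pk}$ satisfies
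$$\dot y=K(y+\Gamma z_p),\qquad \tilde z=f^\top(y+\Gamma z_p).\tag{3}$$
Each column of $\Gamma$ has length at most $\sqrt\kappa$. With $\chi=m\sqrt\kappa$, it follows that for real vectors $v$,
$$\|v^\top\Gamma z_p(t)\|\le\chi|v|.\tag{4}$$

Define $V(t)=\sup_{|v|=1}\|v^\top y(t)\|_\rho$. The Cauchy–Schwarz inequality gives
$$|\langle\mathcal H_c\rangle_t|\le\chi V(t),\qquad V(t)^2\le2\langle\mathcal H_o\rangle_t.\tag{5}$$
For a finite energy state, conservation of $\mathcal H_a$ now yields
$$\tfrac12V(t)^2\le\langle\mathcal H_a\rangle_0+\|\mathcal H_p\|+\chi V(t).$$
Hence $V$ is bounded. Since $\int_0^T\tilde z\,dt=f^\top K^{-1}(y(T)-y(0))$, we obtain
$$\mathcal E(T)=O(1/T).\tag{6}$$

This elementary argument involves the total energy, which can grow with $N$. For thermal initial states we will show that the error is governed instead by
$$\Phi(T)=f^\top\Pi f=c_{jk}^\top\big(R+4T^2R\Theta^\top R\Theta R\big)^{-1}c_{jk},\qquad \Pi=(I+T^2K^\top K)^{-1}.\tag{7}$$
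By the spectral theorem, $\Phi(T)$ is nonincreasing and $T^2\Phi(T)$ is nondecreasing.

We need two standard properties of $\rho_\theta$; e.g., see [19]. An orthogonal change of the variables $y$ splits $\mathcal H_o$ into independent oscillators with frequencies $\nu\in(0,2\bar\omega]$. In the state $\rho_\theta$, each coordinate of such an oscillator has mean zero and variance $\nu/2+\nu/(e^{\nu/\theta}-1)$, and the symmetrized cross covariances vanish. Thus
$$\operatorname{Tr}\rho_\theta(v^\top y)^2\le(\theta+\bar\omega)|v|^2.\tag{8}$$
Also, $\rho_\theta$ is a mixture of coherent states of these oscillators. The mean $\eta$ of $y$ in these states is a centred Gaussian vector, which accounts for the second term of the variance. Therefore
$$\operatorname{Cov}(\eta)\ge\theta_0I,\qquad \theta_0=\frac{2\bar\omega}{e^{2\bar\omega/\theta}-1}\le\theta.\tag{9}$$

The following lemma shows that a finite level plant cannot concentrate the thermal energy of a large network in any one direction.

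**Lemma 1.** For a thermal initial state and all $t\ge0$,
$$V(t)\le\Lambda:=4\chi+\big(4\Delta+4\theta\ln d+2\theta+2\bar\omega\big)^{1/2}.$$

*Proof.* Let $S$ be the von Neumann entropy. For a finite energy observer state $\varrho$, let $F(\varrho)=\operatorname{Tr}\varrho\mathcal H_o-\theta S(\varrho)$. We use subadditivity of $S$, and the fact that the Gibbs state of a Hamiltonian $\mathcal H$ minimizes $\operatorname{Tr}\varrho\mathcal H-\theta S(\varrho)$; e.g., see [20].

Fix a unit vector $v$, and set $X=(v^\top y)^2$ and $Q=I-\frac12vv^\top$. Let $\rho'$ be the Gibbs state at temperature $\theta$ of
$$\mathcal H_o-\tfrac14X=\tfrac12y^\top Qy .$$
The variables $Q^{1/2}y$ have commutation matrix $Q^{1/2}KQ^{1/2}$, of norm at most $2\bar\omega$. Applying (8) to them gives
$$\operatorname{Tr}\rho'X\le(\theta+\bar\omega)\,v^\top Q^{-1}v=2(\theta+\bar\omega).$$
The minimizing properties of $\rho'$ and $\rho_\theta$ give
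$$F(\varrho)-\tfrac14\operatorname{Tr}\varrho X\ \ge\ F(\rho')-\tfrac14\operatorname{Tr}\rho'X\ \ge\ F(\rho_\theta)-\tfrac12(\theta+\bar\omega).\tag{10}$$

Now let $\varrho$ be the observer state at time $t$. The joint entropy is conserved and is at least $S(\rho_\theta)$, while the plant entropy is at most $\ln d$. Subadditivity therefore gives $S(\varrho)\ge S(\rho_\theta)-\ln d$. Since $\langle\mathcal H_c\rangle_0=0$, conservation of energy and (5) give
$$\langle\mathcal H_o\rangle_t-\langle\mathcal H_o\rangle_0\le\Delta+\chi V(t).$$
Substituting these bounds in (10) and maximizing over $v$, we find
$$V(t)^2\le4\big(\Delta+\chi V(t)+\theta\ln d\big)+2\theta+2\bar\omega .$$
This implies $V(t)\le\Lambda$. ∎

For the rest of the section the initial state is thermal. To bound the error from above, write
$$f=f_1+K^\top f_2,\qquad f_1=\Pi f,\qquad f_2=T^2K\Pi f .$$
Then $|f_1|^2+|f_2|^2/T^2=\Phi(T)$, and (3) gives
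$$\int_0^T\tilde z\,dt=\int_0^Tf_1^\top(y+\Gamma z_p)\,dt+f_2^\top\big(y(T)-y(0)\big).$$
Using Lemma 1, (4) and $\chi\le\Lambda/4$, we obtain
$$\mathcal E(T)\le(\Lambda+\chi)|f_1|+\frac{2\Lambda|f_2|}{T}\le3\Lambda\sqrt{\Phi(T)}.\tag{11}$$

For a lower bound, we must exclude the possibility that the plant cancels the fluctuations of the network. Given $T'>0$, let a hat denote the average $\frac1{T'}\int_0^\infty e^{-t/T'}(\cdot)\,dt$. Equation (3) gives $\hat y=y(0)+T'K(\hat y+\Gamma\hat z_p)$. Solving for $\hat y+\Gamma\hat z_p$ yields
$$\hat{\tilde z}=u^\top y(0)+u^\top\Gamma\hat z_p,\qquad u=(I+T'K)^{-1}f,\qquad |u|^2=\Phi(T').$$
By (4), the second term has operator norm at most $\chi|u|$, whatever the plant dynamics.

Decompose $\rho_\theta$ into coherent states. In the component with mean $\eta$, the expectation of $\hat{\tilde z}$ has modulus at least $(|u^\top\eta|-\chi|u|)_+$. A second moment is at least the square of the mean, so averaging over $\eta$ and using (9) gives
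$$\|\hat{\tilde z}\|_\rho\ge a_0\sqrt{\Phi(T')},\qquad a_0^2=\mathbb E\big(\sqrt{\theta_0}\,|Z|-\chi\big)_+^2 .\tag{12}$$
Here $Z$ is a standard normal variable, and $0<a_0\le\sqrt\theta\le\Lambda$.

We now return to ordinary time averages. For $T\le T'$, integration by parts, (11) and the monotonicity of $t^2\Phi(t)$ give
$$\|\hat{\tilde z}\|_\rho\le\int_0^\infty\frac{t\,e^{-t/T'}}{T'^2}\,\mathcal E(t)\,dt\le\frac{3\Lambda T}{T'}\sqrt{\Phi(T')}+\sup_{t\ge T}\mathcal E(t).$$
Take $T'=6\Lambda T/a_0$. Comparison with (12) shows that
$$\sup_{t\ge T}\mathcal E(t)\ge\frac{a_0}2\sqrt{\Phi(T')}\ge a\sqrt{\Phi(T)},\qquad a:=\frac{a_0^2}{12\Lambda}.\tag{13}$$
Together, (6), (11) and (13) prove our first result.

**Theorem 1.** Consider any finite level plant, with any Hamiltonian, and any admissible network.

(a) The network achieves time averaged consensus, with $\mathcal E_{jk}(T)=O(1/T)$ for every finite energy state.

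(b) For every thermal initial state, all $j,k$ and all $T>0$,
$$a\sqrt{\Phi_{jk}(T)}\ \le\ \sup_{t\ge T}\mathcal E_{jk}(t)\ \le\ 3\Lambda\sqrt{\Phi_{jk}(T)},$$
where $\Phi_{jk}$ is given by (7). The positive constants $a$ and $\Lambda$ depend only on $d,\Delta,m,\theta,\bar\omega,\kappa$.

**Remark 1.** The constant $a$ tends to zero with $\theta$. None of our lower bounds on the error or the consensus time is claimed at zero temperature.

## IV. Constructing a Direct Coupled Observer Network

Give the edges of a connected spanning subgraph of $\mathcal G$ weights $\mu_{ij}=\mu_{ji}>0$, and set all other $\mu_{ij}$ to zero. Let $w_j=\sum_{i=0}^N\mu_{ij}$ for $0\le j\le N$, and choose gains $g_1,\dots,g_N>0$. For $m=1$, place one oscillator at each element and define
$$\mathcal H_o+\mathcal H_c=\sum_{j=1}^N\frac{w_j}{2g_j^2}(q_j^2+p_j^2)-\sum_{1\le i<j\le N}\frac{\mu_{ij}}{g_ig_j}q_iq_j-z_p\sum_{j=1}^N\frac{\mu_{0j}}{g_j}q_j,\qquad z_{oj}=\frac{q_j}{g_j}.\tag{14}$$
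For $m>1$, use one copy of (14) for each $z_{pk}$. The copies interact only through the plant, so the matrix calculations below apply to each separately.

After a rotation of each oscillator, the networks of [10] are exactly the networks (14) with equal gains $g_j=1/\|\alpha_1\|$. Here $\alpha_1^\top$ is the output matrix used in the proof in [10]. Unequal gains will be the source of the speed-up in Section V.

Let $L$ be the grounded Laplacian, defined by
$$v^\top Lv=\sum_{0\le i<j\le N}\mu_{ij}(v_i-v_j)^2,\qquad v_0=0 .$$
Let $W=\operatorname{diag}(w_j)$, $G=\operatorname{diag}(g_j)$ and $\mu_0=(\mu_{0j})$, with $j$ ranging over $1,\dots,N$. Then $0<L\le2W$ and $L\mathbf 1=\mu_0$. Listing positions before momenta, we have
$$R=\operatorname{diag}(G^{-1}LG^{-1},\,G^{-2}W),\qquad b=\begin{bmatrix}-G^{-1}\mu_0\\0\end{bmatrix},\qquad c_j=\begin{bmatrix}G^{-1}e_j\\0\end{bmatrix}.$$
Consequently,
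$$c_j^\top R^{-1}b=-1,\qquad b^\top R^{-1}b=w_0,\qquad \|R\|\le2\max_j\frac{w_j}{g_j^2}.\tag{15}$$
With $M=\frac14G^4W^{-1}$, formula (7) becomes
$$\Phi_j(T)=e_j^\top(L+T^2LM^{-1}L)^{-1}e_j=\big[L^{-1}-(L+T^{-2}M)^{-1}\big]_{jj}.\tag{16}$$
This is the fall in effective resistance between nodes $j$ and $0$ when every element $i$ is joined to node $0$ by an extra conductance $M_{ii}/T^2$.

Write $|v|_M^2=v^\top Mv$, and define the network index
$$\tau=\max_j\tau_j,\qquad \tau_j=|L^{-1}e_j|_M .$$

**Lemma 2.** For all $T>0$,
$$\frac{\tau^2}{T^2+w_0\tau^2}\le\max_j\Phi_j(T)\le\frac{\tau^2}{T^2}.$$

*Proof.* Let $\lambda$ be the least eigenvalue of $M^{-1}L$. Then $0<L\le\lambda^{-1}LM^{-1}L$, so (16) gives
$$\frac{\tau_j^2}{T^2+\lambda^{-1}}\le\Phi_j(T)\le\frac{\tau_j^2}{T^2}.$$
It remains to show that $\lambda^{-1}\le w_0\tau^2$.

Choose $\phi$ with $L\phi=\lambda M\phi$ and $|\phi|_M=1$. We may take $\phi\ge0$, since replacing entries by their absolute values does not increase $\phi^\top L\phi$. Let $\phi_j$ be the largest entry. Then
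$$\lambda=\lambda\phi^\top M\phi\le\phi_j\mathbf 1^\top L\phi=\phi_j\,\mu_0^\top\phi\le w_0\phi_j^2 .$$
Also $\phi_j=\lambda e_j^\top L^{-1}M\phi\le\lambda\tau$. Hence $\lambda\le w_0\lambda^2\tau^2$, as required. ∎

Suppose that $R\le\bar\omega I$, $w_0\le\kappa$ and the initial state is thermal. Theorem 1 and Lemma 2 give $T_\epsilon\le3\Lambda\tau/\epsilon$. They also show that every $T>T_\epsilon$ satisfies
$$T^2\ge\tau^2\big(a^2/\epsilon^2-\kappa\big).$$

Next suppose that all gains equal $g$ and that the plant has $D$ neighbours. The diagonal entries of $R$ give $w_j\le\bar\omega g^2$ for $j\ge1$. Therefore $M_{jj}\ge g^2/(4\bar\omega)$ and $w_0\le D\bar\omega g^2$. The identity $\mathbf 1=\sum_j\mu_{0j}L^{-1}e_j$ then implies
$$\frac{Ng^2}{4\bar\omega}\le|\mathbf 1|_M^2\le w_0^2\tau^2\le\kappa D\bar\omega g^2\tau^2 .$$
We summarize these calculations as follows.

**Theorem 2.** Every network (14) achieves time averaged consensus for every finite level plant. Suppose that $R\le\bar\omega I$, $w_0\le\kappa$ and the initial state is thermal. Then, for $0<\epsilon\le a/\sqrt{2\kappa}$,
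$$\frac{a}{\sqrt2}\,\frac\tau\epsilon\ \le\ T_\epsilon\ \le\ 3\Lambda\,\frac\tau\epsilon .$$
If in addition the gains are equal, as in [10], and the plant has $D$ neighbours, then for every choice of weights
$$\tau\ge\frac1{2\bar\omega}\sqrt{\frac N{\kappa D}} .$$

## V. Constructing a Nearly Fastest Observer Network

In this section node $1$ is the only neighbour of the plant. We also take $\bar\omega=2$ and $\kappa=1$. Other values change only the constants. Indeed, for $\alpha,\beta>0$ the substitution $(R,b,c)\mapsto(\alpha R,\beta b,\alpha c/\beta)$ replaces $(\bar\omega,\kappa,\Phi(T))$ by $(\alpha\bar\omega,\ \beta^2\kappa/\alpha,\ \alpha\beta^{-2}\Phi(\alpha T))$.

Let $r$ be the largest graph distance from node $0$. A set of elements is *$\ell$-separated* if its members are at mutual distance at least $\ell$. Let $n(\ell)$ be the largest size of such a set. With $\ell$ ranging over integers, define
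$$t_-=\max_{1\le\ell\le r}\ell\,n(\ell)^{1/4},\qquad t_+=\sum_{\ell=1}^rn(\ell)^{1/4}.$$
Since $n(\ell)$ is nonincreasing and $n(\ell)^{1/4}\le t_-/\ell$,
$$t_-\le t_+\le(1+\ln r)\,t_- .\tag{17}$$

**Lemma 3.** There is an admissible network (14) on $\mathcal G$ with $\tau\le7t_+$.

*Proof.* We will choose weights with $\mu_{01}=1$ and set $g_j=\sqrt{w_j}$. By (15) the network is then admissible, and $M=W/4$.

*The tree.* Let $H\ge0$ be the least integer with $2^H\ge r$, and write $n_h=n(2^h)$. We build trees
$$\{1\}=\mathcal T_H\subseteq\mathcal T_{H-1}\subseteq\dots\subseteq\mathcal T_0$$
such that every element is at distance less than $2^h$ from $\mathcal T_h$. This property holds for $h=H$.

Given $\mathcal T_{h+1}$, let each element outside it point to a neighbour one step closer to it. Choose a maximal $2^h$-separated set. From each of its members, follow the pointers to $\mathcal T_{h+1}$, and add the nodes and edges traversed. The result $\mathcal T_h$ is a tree, and maximality gives the distance property. In particular, $\mathcal T_0$ contains every element. We root it at node $1$, and regard node $0$ as the parent of node $1$.

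Give the label $(h,s)$ to each node of $\mathcal T_h\setminus\mathcal T_{h+1}$ at distance $s$ from $\mathcal T_{h+1}$. Thus $1\le s<2^{h+1}$. At most $n_h$ nodes have a given label $(h,s)$, since each pointer path contains at most one. On moving towards the root, either $s$ decreases with $h$ fixed, or $h$ increases, or node $1$ is reached. No label therefore occurs twice on a path to the root.

Let $E$ be the sum of $n_h^{1/4}$ over all labels $(h,s)$. For $h<H$, the interval $(2^{h-1},2^h]$ contains at least $2^{h-1}$ integers, all at most $r$. Hence
$$E\le\sum_{h=0}^{H-1}2^{h+1}n_h^{1/4}\le4t_+ .$$

*The weights.* Write $\mu_i$ for the weight of the edge from $i$ to its parent, so that $\mu_1=1$. Let $B_i$ consist of $i$ and its descendants, and put $U_i=\sum_{l\in B_i}\mu_l$. Working upwards from the leaves, give a node $i$ with label $(h,s)$ the weight determined by
$$\mu_i=n_h^{-1/4}\sqrt{U_i}.\tag{18}$$
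Once the weights of the descendants are known, (18) is a quadratic equation for $\mu_i$ with exactly one positive root.

Nodes with the same label have disjoint sets $B_i$. By the Cauchy–Schwarz inequality, their weights sum to at most $n_h^{-1/4}\sqrt{n_hU_1}=n_h^{1/4}\sqrt{U_1}$. Summing over labels gives $U_1\le1+E\sqrt{U_1}$, and so $\sqrt{U_1}\le1+E$.

*The index.* We have $L\mathbf 1_{B_i}=\mu_i(e_i-e_{\mathrm{parent}(i)})$, with $e_0=0$. Summing along the path from $j$ to the root gives
$$L^{-1}e_j=\sum_{i:\,j\in B_i}\mu_i^{-1}\mathbf 1_{B_i}.$$
Moreover, $|\mathbf 1_{B_i}|_M^2=\frac14\sum_{l\in B_i}w_l\le U_i/2$. By (18) and the triangle inequality,
$$\tau_j\le\frac{\sqrt{U_1}+E}{\sqrt2}\le\frac{1+8t_+}{\sqrt2}<7t_+ .\qquad∎$$

**Remark 2.** The last inequality is strict. By continuity, the edges outside the tree can be given small positive weights if every edge of $\mathcal G$ is required to carry a coupling.

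The next lemma applies to all admissible networks. They need not have the form (14), and their elements may contain any finite number of oscillators.

**Lemma 4.** If an admissible network on $\mathcal G$ satisfies $\Phi_{jk}(T)\le1/4$ for some $k$ and all $j$, then $T\ge t_-/70$.

*Proof.* Omit the index $k$. Put $f_j=R^{-1/2}c_j$, $\gamma=R^{-1/2}b$ and $A=2\Theta R$. Then $|\gamma|\le1$, $f_j^\top\gamma=-1$, $\|K\|\le4$ and $R^{-1/2}KR^{1/2}=A$.

*Step 1: a polynomial filter.* For an odd integer $h\ge1$, let
$$P_h(\nu)=\frac{\sin\big(h\arcsin(\nu/4)\big)}{h\nu/4}.$$
This is an even polynomial of degree $h-1$ with $P_h(0)=1$. On $[-4,4]$ it satisfies $|P_h(\nu)|\le1$ and $|\nu P_h(\nu)|\le4/h$.

Set $P=P_h(iK)$ and $\beta_h=1+16T^2/h^2$. Then $\|P\|\le1$ and $\|\Pi^{-1/2}P\|^2\le\beta_h$. Since $|\Pi^{1/2}f_j|\le\frac12$, every real vector $v$ satisfies
$$|f_j^\top PR^{1/2}v|^2\le\tfrac14\beta_h\,v^\top Rv .\tag{19}$$

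Multiplication by $A$ enlarges the support of a vector by at most one step in the graph. This has two consequences. First, $f_j^\top PR^{1/2}v=c_j^\top P_h(iA)v$ depends only on the entries of $v$ within distance $h-1$ of $j$. Second, $f_j^\top K^l\gamma=2c_j^\top A^{l-1}\Theta b$ vanishes for $1\le l<\operatorname{dist}(j,0)$. Hence
$$f_j^\top P\gamma=-1\quad\text{if }\operatorname{dist}(j,0)\ge h.\tag{20}$$

Take $j$ at distance $r$ from the plant, take $h$ to be the largest odd integer not exceeding $r$, and take $v=R^{-1}b$. Then (19) and (20) give $\beta_h\ge4$. Since $h\ge r/2$,
$$T\ge\sqrt3\,r/8\ge r/5.\tag{21}$$

*Step 2: a test vector.* Define
$$\xi=R^{-1/2}(I-\Pi)\gamma=-2T^2\Theta R^{1/2}K\Pi\gamma .$$
Using $0\le\Pi\le I$, $\|K\Pi\|\le1/(2T)$ and $R\le2I$, we obtain
$$\xi^\top R\xi\le1,\qquad|\xi|^2\le2T^2.\tag{22}$$
For every odd $h$ we have $|f_j^\top P\Pi\gamma|\le|\Pi^{1/2}f_j|\le\frac12$. Thus (20) gives
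$$|f_j^\top PR^{1/2}\xi|\ge\tfrac12\quad\text{if }\operatorname{dist}(j,0)\ge h.\tag{23}$$

*Step 3: localization.* Fix $1\le\ell\le r$ and an $\ell$-separated set $\mathcal J$ of size $n(\ell)$. If $\ell=1$, let $h=1$. Otherwise let $h$ be the largest odd integer with $4h-2\le\ell$. In both cases $h\le\ell\le9h$.

We claim that there are vectors $v_j$, $j\in\mathcal J$, such that $v_j$ agrees with $\xi$ within distance $h-1$ of $j$ and
$$\sum_{j\in\mathcal J}v_j^\top Rv_j\le\beta_h .\tag{24}$$
For $\ell=1$, let $v_j$ be the restriction of $\xi$ to element $j$. The sum is then at most $2|\xi|^2\le4T^2\le\beta_1$.

For $\ell\ge2$, let $\xi^{(s)}$ be the restriction of $\xi$ to the elements at distance $s$ from $\mathcal J$. Choose angles $\varphi_s$ equal to $0$ for $s\le h-1$, equal to $\pi/2$ for $s\ge2h-1$, and linear in between. Put
$$v=\sum_s\cos(\varphi_s)\,\xi^{(s)},\qquad v'=\sum_s\sin(\varphi_s)\,\xi^{(s)} .$$
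The matrix $R$ couples only equal or consecutive values of $s$. Therefore
$$v^\top Rv+v'^\top Rv'=\xi^\top R\xi-2\sum_s\big(1-\cos(\varphi_{s+1}-\varphi_s)\big)\,\xi^{(s)\top}R\,\xi^{(s+1)} .$$
Now use $0<R\le2I$, $|\varphi_{s+1}-\varphi_s|\le\pi/(2h)$ and (22) to get
$$v^\top Rv\le1+\frac{\pi^2}{2h^2}|\xi|^2\le1+\frac{\pi^2T^2}{h^2}\le\beta_h .$$
The vector $v$ is supported on the balls of radius $2h-2$ about the members of $\mathcal J$. These balls are disjoint and nonadjacent, because $\ell\ge4h-2$. The restrictions $v_j$ of $v$ to the balls thus satisfy $\sum_jv_j^\top Rv_j=v^\top Rv$. This proves the claim.

*Step 4: counting.* At most one member of $\mathcal J$ is at distance less than $h$ from node $0$, since $2h-2<\ell$. For every other member, Step 1 allows us to replace $\xi$ by $v_j$ in (23). Then (19) gives $1\le\beta_h\,v_j^\top Rv_j$. Summing and using (24), we find
$$n(\ell)\le1+\beta_h^2\le2\beta_h^2 .$$
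By (21), $h\le r\le5T$, so $\beta_h\le41T^2/h^2$. It follows that
$$\ell\,n(\ell)^{1/4}\le9\cdot2^{1/4}\sqrt{41}\;T\le70T .\qquad∎$$

To apply Lemma 4, take a thermal initial state, $\epsilon\le a/2$ and $T>T_\epsilon$. Theorem 1 gives $\Phi_{jk}(T)\le\epsilon^2/a^2$ for all $j,k$. Since $t^2\Phi_{jk}(t)$ is nondecreasing, this implies $\Phi_{jk}(2\epsilon T/a)\le1/4$. Hence $2\epsilon T/a\ge t_-/70$. Combining this with Lemma 3, Theorem 2 and (17) gives our main result on network design.

**Theorem 3.** Consider any finite level plant, with any Hamiltonian, and any connected graph $\mathcal G$ in which the plant has one neighbour. Let $\bar\omega=2$, $\kappa=1$, $\theta>0$ and $0<\epsilon\le a/2$.

(a) Every admissible network on $\mathcal G$ satisfies, for every thermal initial state at temperature $\theta$,
$$T_\epsilon\ge\frac a{140\,\epsilon}\max_{1\le\ell\le r}\ell\,n(\ell)^{1/4}.$$

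(b) The network of Lemma 3 satisfies, for every such state,
$$T_\epsilon\le\frac{21\Lambda}\epsilon\sum_{\ell=1}^rn(\ell)^{1/4}.$$

This network is therefore fastest among the admissible networks on $\mathcal G$ up to a factor $C(1+\ln r)$, where $C$ depends only on $d,\Delta,m,\theta$.

**Remark 3.** The weights and gains in Lemma 3 depend only on the graph. No knowledge of $\mathcal H_p$, $\theta$ or $\epsilon$ is needed. We do not determine the remaining logarithmic factor for general graphs, nor the optimal time when the plant has several neighbours.

## VI. Illustrative Examples

We first revisit the example of [10], which has five elements, a complete graph, and unit weights and gains. Here $L=6I-\mathbf 1\mathbf 1^\top$ and $M=I/20$, so (16) gives
$$\Phi_j(T)=\frac1{5(1+20T^2)}+\frac2{15(1+120T^2)},\qquad\tau^2=\frac1{90}.$$
By Theorem 1, this network reaches consensus for every qubit Hamiltonian. Three copies of it do so for all three Pauli operators at once.

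Next consider a grid with side $s$ and fixed dimension $\delta$, so that $N=s^\delta$, with the plant attached to one node. Then $r$ has order $s$, and $n(\ell)$ has order $(s/\ell)^\delta$ for $1\le\ell\le r$. Hence $t_-$ has order $\max(s,N^{1/4})$, and $t_+$ has order $N^{1/4}\sum_{\ell\le s}\ell^{-\delta/4}$.

Finally, attach the plant to the root of a complete binary tree. A ball of radius $h<r$ contains at least $2^{\lfloor h/2\rfloor}$ elements. The balls of radius $\lfloor(\ell-1)/2\rfloor$ about an $\ell$-separated set are disjoint, so $n(\ell)=O(N2^{-\ell/4})$ for $\ell\le r$. Both $t_-$ and $t_+$ therefore have order $N^{1/4}$.

Under the hypotheses of Theorem 3, we obtain the following orders for $\epsilon T_\epsilon$.

| Graph | Best order among admissible networks |
|---|---|
| Chain | $N$ |
| Grid, $\delta=2$ | $N^{1/2}$ |
| Grid, $\delta=3$ | $N^{1/3}$ |
| Grid, $\delta=4$ | between $N^{1/4}$ and $N^{1/4}\ln N$ |
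| Grid, $\delta\ge5$ | $N^{1/4}$ |
| Complete binary tree | $N^{1/4}$ |

By Theorem 2, every admissible network of the form in [10] has $\epsilon T_\epsilon$ of order at least $N^{1/2}$ on these graphs. The network of Lemma 3 is thus faster by a power of $N$ on the binary tree and on every grid of dimension at least three.
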